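\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\norm}[1]{\lVert #1\rVert_1}

\title{{\Large\bf On the Near Population Monotonicity of Flow Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flow game divides the value of a maximum flow among players who own the arcs of a directed network.
Such a game need not have a population monotonic allocation scheme, so we measure a scheme by its loss, the total amount taken from the members of a coalition when one more player joins.
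With $n$ players owning one unit arc each, staying in the core can force a loss linear in $n$.
We show that a slight relaxation of the core makes the loss logarithmic.
Every flow game with $m$ vertices, arbitrary capacities and no public arcs has an efficient scheme that gives each subcoalition a $1-\eps$ fraction of its value and has loss $O(\eps^{-1}\log(m/\eps))$ times the capacity of the entrant.
Conversely, for $\eps\le 1/200$ and large $n\geq\eps^{-2}$, some games with $n$ unit arcs force a loss of $\Omega(\eps^{-1}\sqrt{\log n})$.
No fixed positive fraction can be guaranteed in all such games with a loss independent of $n$.

\medskip
\noindent\textbf{Keywords:} Flow game $\cdot$ Population monotonicity $\cdot$ Approximate core $\cdot$ Minimum cut

\noindent\textbf{Mathematics Subject Classification:} 05C21 $\cdot$ 90C31 $\cdot$ 91A12 $\cdot$ 91A43
\end{abstract}

\section{Introduction}
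A flow game is a cooperative game played on a network \cite{KZ82}.
Each arc belongs to a player, and a coalition is worth the largest flow that it can send from the source to the sink through its own arcs.
Think of carriers who pool their links to ship a commodity and then divide the revenue.
The classical solution pays the carriers on a minimum cut.
When one more carrier joins, the bottleneck may move to another part of the network, and the whole revenue changes hands because of a single link.
We ask how much of this disruption is unavoidable.

Two requirements meet here.
The core asks that no group receive less than it could earn alone.
A population monotonic allocation scheme (PMAS), introduced by Sprumont \cite{Spru90}, divides the value of every coalition so that no payoff falls when the coalition grows.
Flow games can always meet the first requirement, but they fail the second already with four arcs.
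We therefore quantify both.
A scheme is \emph{$\beta$-stable} if it divides the value of every coalition exactly and gives each subcoalition at least a $\beta$ fraction of its value.
Its \emph{loss} at an arrival is the total decrease in the payoffs of the incumbents.
A PMAS is a $1$-stable scheme without loss.

Deng et al.\ \cite{DIN99} studied the cores of packing and covering games in a common framework.
Population monotonicity has been characterized for matching games \cite{XF22}, assignment games \cite{Soly22} and independent set games \cite{WXDX22}.
In the last of these papers, Wang et al.\ proposed flow games as a next case, and Xiao et al.\ \cite{XZF26} have since characterized convex flow games.
Approximate cores go back to Faigle and Kern \cite{FK93}.
Immorlica et al.\ \cite{IMM08} relaxed efficiency while keeping monotonicity, and found that this may waste almost all of the value.
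Closest to our approach, Kumabe and Yoshida \cite{KY24} gave approximate core allocations that depend on the weights in a Lipschitz manner, with factor $1/2-\eps$ for matching games and factor $4$ for spanning tree games.
They also obtained a polylogarithmic Lipschitz constant for approximate shortest paths \cite{KY23}.
For source--sink cuts, earlier stability results measure the vertex side of the cut, and their bounds are polynomial \cite{VY21} or depend on the spectrum of the graph \cite{LVYZ24}.
Stabilizing a linear program by strong convexity alone typically gives bounds of square-root order, as in \cite{YZ26}.
We know of no earlier subpolynomial bound for flow games on general networks.

We prove that every flow game on $m$ vertices has a $(1-\eps)$-stable scheme whose loss is
\[
O\big(\eps^{-1}\log(m/\eps)\big)
\]
times the capacity of the entrant.
The network may have cycles and arbitrary capacities, and a player may own several arcs; we only require that every arc have an owner.
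In particular, the bound does not depend on the value being divided.
For games with $n$ players owning one unit arc each, we show that the optimal worst-case loss of a $(1-\eps)$-stable scheme lies between $\Omega(\eps^{-1}\sqrt{\log n})$ and $O(\eps^{-1}\log n)$, provided that $\eps\le1/200$ and $n\geq\eps^{-2}$ is large.
Thus the dependence on $\eps$ is optimal, while a gap of $\sqrt{\log n}$ remains.
For fixed $\eps$, the gap shrinks to $\sqrt{\log\log n}$ on networks whose paths have logarithmic length.
A loss of $\Omega(\sqrt{\log n})$ is also necessary for every fixed $\beta>0$.

The paper proceeds as follows.
Section \ref{sec:pre} fixes the terminology.
Section \ref{sec:main} describes the obstacle to exact PMASes, constructs the scheme and proves the lower bounds.
Section \ref{sec:disc} compares the possible relaxations and states the questions left open.

\section{Preliminaries}\label{sec:pre}
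\subsection{Game theory}
A \emph{cooperative game} is a pair $\Gamma=(N,\gamma)$, where $N$ is a finite set of players and $\gamma:2^N\to\R_+$ satisfies $\gamma(\emptyset)=0$.
An \emph{allocation scheme} assigns a non-negative vector $\bx_S=(x_{S,i})_{i\in S}$ to every coalition $S\subseteq N$.
We regard $\bx_S$ as a vector in $\R^N$ that vanishes outside $S$.
For $0<\beta\le1$, the scheme is \emph{$\beta$-stable} if it satisfies
\begin{enumerate}
\item[--] \emph{efficiency}: $\sum_{i\in S}x_{S,i}=\gamma(S)$ for all $S\subseteq N$;
\item[--] \emph{approximate rationality}: $\sum_{i\in T}x_{S,i}\geq\beta\gamma(T)$ for all $T\subseteq S\subseteq N$.
\end{enumerate}
Write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$.
The \emph{loss} when player $j\notin S$ joins $S$ is
\[
\sum_{i\in S}\big(x_{S,i}-x_{S\cup\{j\},i}\big)^+.
\]
The \emph{loss of the scheme} is the maximum of this quantity over $S$ and $j$.
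A \emph{PMAS} is an efficient scheme of loss zero, and a game with a PMAS is \emph{population monotonic}.
Every PMAS is $1$-stable.

\subsection{Network flows}
A \emph{network} $G=(V,E)$ is a finite directed graph, possibly with parallel arcs, with a source $s$ and a sink $t\neq s$.
The other vertices are \emph{inner}.
Paths are directed and do not repeat vertices.
For an arc $e=uv$ and $\varphi:V\to\R$, put $\nabla_e\varphi=\varphi_v-\varphi_u$.
A \emph{flow} is a vector $f\in\R_+^E$ that is conserved at inner vertices.
If its value is $F$, then
\begin{equation}\label{eq:flow}
\sum_{e}f_e\nabla_e\varphi=F(\varphi_t-\varphi_s)\qquad\text{for all }\varphi:V\to\R.
\end{equation}
For capacities $c\in\R_+^E$, let $\lambda(c)$ be the largest value of a flow $f\le c$.
By \eqref{eq:flow},
\begin{equation}\label{eq:dual}
\lambda(c)\le\sum_e c_e(\nabla_e\varphi)^+\qquad\text{whenever }\varphi_t-\varphi_s=1.
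\end{equation}
By the max-flow min-cut theorem, $\lambda$ is concave and piecewise linear, and $|\lambda(c)-\lambda(c')|\le\norm{c-c'}$.

We use one standard fact about semialgebraic functions \cite{Dries98}.
Given finitely many such functions on an interval, one can remove finitely many points so that, on each remaining subinterval, every function is continuously differentiable and has constant sign (possibly zero).
Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless a parameter is said to be fixed.

\section{Near population monotonicity of flow games}\label{sec:main}
Let $G$ be a network with capacities $c$ in which every arc is owned by exactly one player of $N$.
Let $c^S$ agree with $c$ on the arcs owned by $S$ and vanish elsewhere.
The \emph{flow game} on $G$ is given by $\gamma(S)=\lambda(c^S)$.
It is \emph{simple} if $N=E$ and all capacities are one.
Let $L(n,\beta)$ be the least number such that every simple flow game with at most $n$ players has a $\beta$-stable scheme of loss at most $L(n,\beta)$.

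\subsection{The obstacle to PMASes}
We first show that very few simple flow games have a PMAS.
Join two arcs if they share an inner vertex, and call the resulting connected classes of arcs the \emph{branches} of $G$.
The proof compares nested coalitions of equal value, as in \cite{Spru90,WXDX22}.

\begin{lemma}\label{lem:exact}
Suppose that every arc of $G$ lies on an $s$--$t$ path.
The simple flow game on $G$ is population monotonic if and only if $\gamma(B)=1$ for every branch $B$.
\end{lemma}
\begin{proof}
Every $s$--$t$ path lies in one branch, so $\gamma(S)=\sum_B\gamma(S\cap B)$.
If $\gamma(B)=1$, some arc lies on all $s$--$t$ paths in $B$.
If this holds for every branch, paying $\gamma(S\cap B)$ to that arc gives a PMAS.

Conversely, take a PMAS and two $s$--$t$ paths $P,P'$ with a common inner vertex.
Let $v$ be the first such vertex on $P$, and let $P''$ follow $P$ up to $v$ and $P'$ afterwards.
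Only one arc of $P\cup P''$ leaves $s$, so $\gamma(P\cup P'')=1$.
Efficiency and monotonicity give $\bx_P=\bx_{P\cup P''}=\bx_{P''}$.
Only one arc of $P'\cup P''$ enters $t$, so likewise $\bx_{P'}=\bx_{P''}$.
Since every arc lies on an $s$--$t$ path, it follows that all $s$--$t$ paths in a branch $B$ have the same allocation.
An arc with positive payoff lies on all of them, whence $\gamma(B)=1$.
\end{proof}

The next example shows that keeping either exact rationality or exact monotonicity is expensive.
Its second half is an averaging argument of the kind used in \cite{IMM08}.

\begin{example}\label{ex:glove}
Consider the simple flow game with $k\geq3$ left arcs $sv$ and $k$ right arcs $vt$, so that $n=2k$.
In a $1$-stable scheme, an arc whose removal does not change the value is paid nothing.
A coalition with $k-2$ left arcs and $k-1$ right arcs therefore pays $k-2$ to the left arcs.
After two more left arcs join, it pays them nothing.
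Hence $L(n,1)\geq n/4-1$.

Now take a scheme of loss zero that distributes between $\beta\gamma(S)$ and $\gamma(S)$ in each coalition $S$.
For each arc $i$, the payoffs $x_{\{i,j\},j}$ of the arcs $j$ on the other side sum to at most one, since $i$ and these arcs together have value one.
Summing over $i$ gives $\beta k^2\le2k$, that is, $\beta\le4/n$.
$\lhd$
\end{example}

\subsection{Payoffs from potentials}\label{sec:construct}
Fix $0<\eps<1$ and a network $G$ with $m$ vertices.
Let $D$, with $1\le D<m$, bound the number of arcs on a path of $G$.
Put
\begin{equation}\label{eq:par}
R=\ln\frac{20m}{\eps},\qquad M=\frac{8(D+2)R}{\eps},\qquad K=\ln M,\qquad \eta=\frac{1}{\lceil 12K/\eps\rceil}.
\end{equation}
Then $R\geq1$, $1\le K\le2R$, $\eta\le1/12$, $M^\eta\le e^{\eps/12}$ and $1/(\eta K)\le13/\eps$.

We define a vector $\by(c)\in\R_+^E$ for every $c\in\R_+^E$.
If $\lambda(c)=0$, let $\by(c)=0$.
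Otherwise, add \emph{auxiliary arcs} $sv$ and $vt$ for every inner vertex $v$, each of capacity
\[
\kappa=\frac{\eps\lambda(c)}{8m}.
\]
Let $\hat E$ and $\hat c$ be the enlarged arc set and capacity vector.
The \emph{potential} $p:V\to\R$ is the solution of
\begin{equation}\label{eq:program}
\text{minimize}\quad\sum_{e\in\hat E}\hat c_e\big((\nabla_ep)^+\big)^{1+\eta}\qquad\text{subject to}\quad p_s=1,\quad p_t=M.
\end{equation}
For $e\in\hat E$, put $z_e=(\nabla_ep)^+$ and $f_e=\hat c_ez_e^\eta$.
Call $e$ \emph{active} if $f_e>0$.

\begin{lemma}\label{lem:potential}
Let $\lambda(c)>0$.
Then \eqref{eq:program} has a unique solution, and $1<p_v<M$ for every inner vertex $v$.
The vector $f$ is a flow whose value $F$ satisfies
\[
0<F\le M^\eta(1+\eps/8)\lambda(c)\le2\lambda(c).
\]
Moreover, $f$ is a sum of flows on $s$--$t$ paths, each with at most $D+2$ arcs.
\end{lemma}
\begin{proof}
The two auxiliary arcs at $v$ contribute a strictly convex function of $p_v$ that tends to infinity in both directions.
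Hence the minimizer exists and is unique.
The objective is differentiable, and the optimality conditions say that $f$ is conserved at inner vertices.

If an inner vertex of largest potential had $p_v\geq M$, it would receive flow through its auxiliary arc $sv$ and send out none.
So $p_v<M$ for all inner $v$, and symmetrically $p_v>1$.
In particular, $z_e\le M$ for all $e$, and all auxiliary arcs are active.

The potential increases strictly along active arcs, so $f$ decomposes into flows on $s$--$t$ paths.
Only the first and last arcs of such a path can be auxiliary.
We have $F>0$, because $p$ increases on some arc of any $s$--$t$ path with positive capacities.
Finally, $f\le M^\eta\hat c$, and the auxiliary arcs add at most $m\kappa$ to the capacity of a cut.
This gives the upper bound on $F$.
\end{proof}

We measure arcs by the increments of $\ln p$ and define
\[
\ell_e=(\nabla_e\ln p)^+\quad(e\in\hat E),\qquad\qquad y_e(c)=\frac{c_e\ell_e}{K}\quad(e\in E).
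\]
Thus $\by(c)$ is an average of the cuts given by the level sets of $p$, with the level chosen uniformly on a logarithmic scale.
The logarithm of such a nonlinear potential also appears in Moser's construction of the inverse mean curvature flow \cite{Mos07}.
Since $1\le p\le M$, and by \eqref{eq:flow},
\begin{equation}\label{eq:length}
\ell_e\le\min\{z_e,K\},\qquad\sum_{e\in\hat E}f_e\ell_e=FK.
\end{equation}

\begin{lemma}\label{lem:approx}
For every $E'\subseteq E$, the sum $\sum_{e\in E'}y_e(c)$ is at least the value of any flow that is bounded by $c$ and supported on $E'$.
Moreover, $\norm{\by(c)}\le(1+\eps)\lambda(c)$.
\end{lemma}
\begin{proof}
We may assume $\lambda(c)>0$.
The first claim is \eqref{eq:dual} with $\varphi=(\ln p)/K$, applied to the capacities on $E'$.

For the second, consider an active arc $e$.
If $z_e\geq M^{-2}$, then $\hat c_e\le M^{2\eta}f_e$.
Otherwise $\hat c_e\ell_e\le f_ez_e^{1-\eta}\le f_e/M$.
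Lemma \ref{lem:potential} gives $\sum_ef_e\le(D+2)F$.
Hence, by \eqref{eq:length},
\[
\norm{\by(c)}\le\Big(M^{2\eta}+\frac{D+2}{MK}\Big)F\le M^{3\eta}(1+\eps/8)^2\lambda(c)\le e^{\eps/2}\lambda(c)\le(1+\eps)\lambda(c).\qedhere
\]
\end{proof}

\subsection{Changes of capacity}
A small change of capacity acts on $p$ like a current injected into an electrical network.
Assume $\lambda(c)>0$, and give each active arc the conductance $w_e=f_e/z_e$.
In this subsection, sums over $e$ range over the active arcs.

Let $V_0$ be the space of functions on $V$ that vanish at $s$ and $t$.
The form $\sum_ew_e(\nabla_e\varphi)^2$ is positive definite on $V_0$, because the auxiliary arcs are active.
So each vertex $b$ has a unique \emph{Green function} $g^b\in V_0$ satisfying
\begin{equation}\label{eq:green}
\sum_ew_e\,\nabla_eg^b\,\nabla_e\varphi=\varphi_b\qquad\text{for all }\varphi\in V_0.
\end{equation}
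Here $g^s=g^t=0$, and $g^b\geq0$ by the maximum principle.

The next lemma is the main step of the construction.
Dividing by $p$ is Doob's transform.
The proof bounds a variation by an entropy through the Cauchy--Schwarz inequality, a device familiar from random walks \cite{BDKY15}.
Related estimates for electrical flows, averaged over the edges, appear in \cite{SRS18}.
We need a bound for every $b$, and obtain it from the fact that $f$ is a flow.

\begin{lemma}\label{lem:green}
For every vertex $b$,
\[
\sum_e\hat c_e\,\big|\nabla_e(g^b/p)\big|\le4\sqrt{RK}.
\]
\end{lemma}
\begin{proof}
We may assume that $b$ is inner.
Write $g=g^b$, $h=g/p$ and $H=h+1/F$, and let $A=\sum_e\hat c_e|\nabla_eh|$.
For an active arc $e=uv$, put
\[
H_e=\max\{H_u,H_v\},\qquad r_e=\frac{z_e}{p_u}=\exp(\ell_e)-1,\qquad\rho_e=\min\{\ell_e,2\}.
\]
Since $\nabla_eg=z_eh_v+p_u\nabla_eh$, we have
\begin{equation}\label{eq:current}
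w_e\nabla_eg=f_e\Big(h_v+\frac{\nabla_eh}{r_e}\Big).
\end{equation}
We also have
\begin{equation}\label{eq:tanh}
\frac12+\frac1{r_e}=\frac{1}{2\tanh(\ell_e/2)}\geq\frac1{\rho_e}.
\end{equation}

We first prove
\begin{equation}\label{eq:entropy}
\sum_ef_e\frac{(\nabla_eh)^2}{\rho_eH_e}\le R.
\end{equation}
Take $\varphi=g$ in \eqref{eq:green} and keep only the term of the auxiliary arc $sb$.
This gives $g_b\le1/w_{sb}=(p_b-1)^{1-\eta}/\kappa\le p_b/\kappa$.
Hence $FH_b\le1+F/\kappa\le1+16m/\eps$, and so $\ln(FH_b)\le R$.

Now take $\varphi=\ln(FH)\in V_0$.
By \eqref{eq:flow}, $\sum_ef_e\nabla_e\varphi=\sum_ef_e\nabla_eh=0$.
Therefore \eqref{eq:green} and \eqref{eq:current} yield
\[
R\geq\sum_{e=uv}f_e\Big(H_v\ln\frac{H_v}{H_u}-H_v+H_u+\frac{H_v-H_u}{r_e}\ln\frac{H_v}{H_u}\Big).
\]
For positive $\alpha,\alpha'$ we have
\[
\alpha\ln\frac{\alpha}{\alpha'}-\alpha+\alpha'\geq\frac{(\alpha-\alpha')^2}{2\max\{\alpha,\alpha'\}},\qquad
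(\alpha-\alpha')\ln\frac{\alpha}{\alpha'}\geq\frac{(\alpha-\alpha')^2}{\max\{\alpha,\alpha'\}}.
\]
Together with \eqref{eq:tanh}, these inequalities give \eqref{eq:entropy}.

We next prove
\begin{equation}\label{eq:mass}
\sum_ef_e\rho_eH_e\le5K.
\end{equation}
Take $\varphi=\ln p-K(p-1)/(M-1)\in V_0$, so that $\varphi_b\le K$.
The part of $\varphi$ that is linear in $p$ contributes nothing to the left side of \eqref{eq:green}, because $\sum_ew_e\nabla_eg\,\nabla_ep=\sum_ef_e\nabla_eg=0$.
Put $\sigma_e=1-\ell_e/r_e$.
Using \eqref{eq:current} and subtracting $\sum_ef_e\nabla_eh=0$, we get
\[
K\geq\sum_{e=uv}f_e\big(\ell_eh_v-\sigma_e\nabla_eh\big)=\sum_{e=uv}f_e\big((\ell_e-\sigma_e)h_v+\sigma_eh_u\big).
\]
From $r_e\geq\ell_e+\ell_e^2/2$ we obtain $\sigma_e\geq\ell_e/(2+\ell_e)\geq\rho_e/4$.
From \eqref{eq:tanh} we obtain $\sigma_e\le\ell_e/2$.
So both coefficients are at least $\rho_e/4$.
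As $h\geq0$, it follows that $\sum_ef_e\rho_e(h_u+h_v)\le4K$.
By \eqref{eq:length}, $\sum_ef_e\rho_e/F\le K$.
Adding these two bounds gives \eqref{eq:mass}.

Since $\hat c_e=f_ez_e^{-\eta}$, the Cauchy--Schwarz inequality and \eqref{eq:entropy} give
\[
A^2\le R\sum_ef_ez_e^{-2\eta}\rho_eH_e.
\]
If $z_e\geq M^{-2}$, then $z_e^{-2\eta}\le M^{4\eta}\le2$.
Otherwise $z_e^{-2\eta}\rho_e\le z_e^{1-2\eta}\le1/M$.
Thus \eqref{eq:mass} implies
\[
A^2\le10RK+\frac RM\sum_ef_eH_e.
\]
Consider a path $P$ in the decomposition of $f$.
Since $h_s=0$, every $e\in P$ satisfies $H_e\le1/F+\sum_{e'\in P}|\nabla_{e'}h|$.
Summing over the decomposition and using $f\le2\hat c$, we get $\sum_ef_eH_e\le(D+2)(1+2A)$.
The choice of $M$ now gives $A^2\le10RK+(1+2A)/8$.
As $RK\geq1$, this implies $A\le4\sqrt{RK}$.
\end{proof}

Integrating Lemma \ref{lem:green} controls arbitrary changes of capacity.

\begin{lemma}\label{lem:lip}
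For all $c,c'\in\R_+^E$,
\[
\norm{\by(c)-\by(c')}\le420\,\eps^{-1}\sqrt{RK}\,\norm{c-c'}.
\]
\end{lemma}
\begin{proof}
There is nothing to prove if $\lambda(c)=\lambda(c')=0$.
Otherwise let $c(\tau)=(1-\tau)c+\tau c'$.
By concavity, $\lambda(c(\tau))>0$ for $0<\tau<1$.

The vector $\by(c(\tau))$ is continuous on $[0,1]$.
Where $\lambda>0$, this holds because $p$ is the unique minimizer of a jointly continuous function over a fixed compact box.
Where $\lambda=0$, it follows from Lemma \ref{lem:approx}.

Since $\eta$ is rational, the conservation equations show that $p$ is a semialgebraic function of $\tau\in(0,1)$, as is $\hat c$.
After removing finitely many points, we obtain intervals on which both are continuously differentiable and the set of active arcs is constant.
It suffices to bound the derivative of $\by$ on one such interval.

Denote derivatives in $\tau$ by dots.
For an active arc, $\dot f_e=\dot{\hat c}_ez_e^\eta+\eta w_e\nabla_e\dot p$.
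Differentiating \eqref{eq:flow} gives $\sum_e\dot f_e\nabla_e\varphi=0$ for all $\varphi\in V_0$.
Since $\dot p\in V_0$, comparison with \eqref{eq:green} shows that
\[
\dot p=-\frac1\eta\sum_{e=uv}\dot{\hat c}_e\,z_e^\eta\,(g^v-g^u).
\]
Here $z_e^\eta\le2$.
Also $\norm{\dot{\hat c}}\le\norm{\dot c}+2m|\dot\kappa|\le2\norm{\dot c}$.
Inactive arcs of $E$ have $y_e=0$ throughout the interval, and active arcs have $\dot\ell_e=\nabla_e(\dot p/p)$.
By \eqref{eq:length} and Lemma \ref{lem:green},
\[
\norm{\dot\by}\le\norm{\dot c}+\frac1K\sum_e\hat c_e\big|\nabla_e(\dot p/p)\big|
\le\Big(1+\frac{32\sqrt{RK}}{\eta K}\Big)\norm{\dot c}.
\]
The claim follows from $1/(\eta K)\le13/\eps$.
\end{proof}

\subsection{Unavoidable losses}
We now show that the loss must grow with the size of the network.
Two properties of stable schemes will be used.

\begin{lemma}\label{lem:basic}
Consider a $\beta$-stable scheme of loss $L$ for a simple flow game.
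Then $\norm{\bx_S-\bx_T}\le(2L+1)|S\triangle T|$ for all $S,T\subseteq N$.
Moreover, for every $S$ there is $\pi:V\to[0,\beta]$ with $\pi_s=0$, $\pi_t=\beta$ and $x_{S,e}\geq\nabla_e\pi$ for all $e\in S$.
\end{lemma}
\begin{proof}
When one arc joins, the value grows by at most one.
So the payoffs decrease by at most $L$ in total and increase by at most $L+1$ in total.
This proves the first claim.
For the second, use $\bx_S$ as arc lengths on $S$.
Every $s$--$t$ path in $S$ has length at least $\beta$.
Let $\pi_v$ be the minimum of $\beta$ and the distance from $s$ to $v$.
\end{proof}

Our networks are built on the cube $Q=\{-1,1\}^d$.
Write $u^i$ for $u\in Q$ with coordinate $i$ reversed.
Let $0<\delta\le1$ with $\delta d\geq2$.
Choose $\theta_1,\dots,\theta_d$ independently, each equal to zero with probability $1-\delta$ and uniform on $[-1,1]$ otherwise.
Choose further independent variables $\omega_u$, $u\in Q$, uniform on $[0,1)$.
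Put
\[
a_u=\sum_{i=1}^d\theta_iu_i,\qquad k_u=\lfloor a_u+\omega_u\rfloor\in\{-d,\dots,d\}.
\]
The integer $k_u$ will determine how many arcs join $u$ to the source or to the sink.
If $k_u\neq0$, it has the sign of $a_u$.
Also $|k_u-a_u|\le1$ and $\Ex[k_u^\pm\mid\theta]=a_u^\pm$.
In particular,
\begin{equation}\label{eq:terminal}
k_u^+\alpha+k_u^-(\beta-\alpha)\geq a_u\alpha+\beta(a_u^--1)\qquad\text{for }0\le\alpha\le\beta.
\end{equation}
Expanding the moments gives the first two relations below, and the third follows by H\"older's inequality and symmetry:
\begin{equation}\label{eq:moments}
\Ex a_u^2=\frac{\delta d}3,\qquad\Ex a_u^4\le4\Big(\frac{\delta d}3\Big)^2,\qquad\Ex a_u^-\geq\frac{(\Ex a_u^2)^{3/2}}{2(\Ex a_u^4)^{1/2}}\geq\frac{\sqrt{\delta d}}7.
\end{equation}

The next lemma says that a slowly varying function of $k=(k_u)_{u\in Q}$ cannot follow all coordinates of $\theta$ at once.
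It averages the derivative of a Lipschitz map, in the spirit of the lower bound for Lipschitz extensions in \cite{JL84}.

\begin{lemma}\label{lem:blind}
Let $Y:\{-d,\dots,d\}^Q\to\R^d$ satisfy $\norm{Y(k)-Y(k')}\le\Lambda\norm{k-k'}$ for all $k,k'$.
Let $\chi:[-1,1]\to[-1,1]$ be continuous with $\Ex\chi(\theta_1)=0$.
Then
\[
\Ex\sum_{i=1}^d\chi(\theta_i)Y_i(k)\le\Lambda2^d.
\]
\end{lemma}
\begin{proof}
For $a\in[-d,d]^Q$, let $\bar Y(a)$ be the expectation of $Y(\lfloor a+\omega\rfloor)$ over $\omega$.
This is the piecewise multilinear interpolation of $Y$.
If no coordinate of $a$ is an integer, its partial derivatives satisfy $\sum_i|\partial_u\bar Y_i(a)|\le\Lambda$ for every $u\in Q$.

Fix $i$ and all $\theta_j$ with $j\neq i$, and regard $\bar Y_i(a)$ as a function $\psi$ of $\theta_i$.
Outside finitely many points, no $a_u$ is an integer and $|\psi'|\le\sum_u|\partial_u\bar Y_i(a)|$.
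Since $\chi(\theta_i)$ has mean zero,
\[
\Ex\big[\chi(\theta_i)\psi(\theta_i)\big]\le\Ex|\psi(\theta_i)-\psi(0)|\le\frac\delta2\int_{-1}^1|\psi'(\tau)|\,d\tau=\Ex\big[|\psi'(\theta_i)|\,;\,\theta_i\neq0\big].
\]
Average over the other coordinates and sum over $i$.
The result is at most
\[
\Ex\Big[\sum_{u\in Q}\sum_{i=1}^d|\partial_u\bar Y_i(a)|\,;\,\theta\neq0\Big]\le\Lambda2^d.\qedhere
\]
\end{proof}

In our first network, a stable scheme has to concentrate its payments on the few directions in which $\theta$ is non-zero.

\begin{lemma}\label{lem:lower1}
Let $0<\beta\le1$.
If $n$ is sufficiently large in terms of $\beta$, then $L(n,\beta)=\Omega(\beta^{5/2}\sqrt{\log n})$.
\end{lemma}
\begin{proof}
Put $\delta=\beta/7$ and $W=\lceil14/\beta\rceil$.
The inner vertices are the points of $Q$.
For all $u$ and $i$ there is a \emph{cube arc} from $u$ to $u^i$, in direction $i$.
For every $u$ there are also $Wd$ arcs $su$ and $Wd$ arcs $ut$.
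Choose $d$ as large as possible with $(2W+1)d2^d\le n$.
For large $n$ we have $d\geq\frac12\log_2n$.

Let $S(k)$ consist of all cube arcs and, for every $u$, the first $Wk_u^+$ arcs $su$ and the first $Wk_u^-$ arcs $ut$.
Write $\gamma=\gamma(S(k))$.
Take a $\beta$-stable scheme of loss $L$, and let $Y_i(k)$ be the total payoff in $S(k)$ of the cube arcs in direction $i$.
By Lemma \ref{lem:basic}, we may apply Lemma \ref{lem:blind} with $\Lambda=W(2L+1)$.

We first bound $\gamma$.
Let $U=\{u:a_u>0\}$.
Only cube arcs of $S(k)$ leave $U\cup\{s\}$, and an arc from $u$ to $u^i$ can leave it only if $\theta_iu_i>0$.
Hence the number of leaving arcs is $\sum_{u\in U}\sum_i\operatorname{sgn}(\theta_i)u_i$, as pairs $\{u,u^i\}\subseteq U$ cancel.
By symmetry and the Cauchy--Schwarz inequality, this is at most $2^{d-1}|\{i:\theta_i\neq0\}|^{1/2}$.
Thus
\begin{equation}\label{eq:value1}
\Ex\gamma\le2^{d-1}\sqrt{\delta d}.
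\end{equation}

Let $\pi$ be given by Lemma \ref{lem:basic} for $S(k)$.
The payoffs of the cube arcs satisfy
\[
\sum_i|\theta_i|Y_i(k)\geq\sum_{u,i}(\theta_iu_i)^+(\pi_{u^i}-\pi_u)=-\sum_ua_u\pi_u.
\]
The other arcs receive at most $\gamma$ in total, so \eqref{eq:terminal} gives $\gamma/W\geq\sum_u\big(a_u\pi_u+\beta(a_u^--1)\big)$.
Adding the two inequalities, we obtain
\[
\sum_i|\theta_i|Y_i(k)+\frac\gamma W\geq\beta\sum_u(a_u^--1).
\]
Apply Lemma \ref{lem:blind} with $\chi(\tau)=|\tau|-\delta/2$, and note that $\sum_iY_i(k)\le\gamma$.
By \eqref{eq:moments} and \eqref{eq:value1},
\[
\Lambda+\Big(\frac\delta2+\frac1W\Big)\frac{\sqrt{\delta d}}2\geq\beta\Big(\frac{\sqrt{\delta d}}7-1\Big).
\]
Hence $W(2L+1)\geq\beta(\sqrt{\delta d}/14-1)$.
Since $W\le15/\beta$, the claim follows.
\end{proof}

To gain the factor $1/\eps$, we use a layered network with many cuts of nearly equal capacity.
A few light arcs then decide which of the heavy ones must be paid.

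\begin{lemma}\label{lem:lower2}
There is an absolute constant $n_0$ with the following property.
If $0<\eps\le1/200$ and $n\geq\max\{n_0,\eps^{-2}\}$, then $L(n,1-\eps)=\Omega(\eps^{-1}\sqrt{\log n})$.
The bound holds already on acyclic networks whose paths have $O(\sqrt{\log n})$ arcs.
\end{lemma}
\begin{proof}
Put $\beta=1-\eps$, $\delta=1$ and $W=\lfloor1/(200\eps)\rfloor$.
Let $J$ be the largest integer with $J^32^{J^2}\le\sqrt n$, and let $d=J^2$.
Then $J=\Theta(\sqrt{\log n})$, and we may assume $J\geq400$.

The vertices are the pairs $(u,j)$ with $u\in Q$ and $0\le j\le J$, where every $(u,0)$ is identified with $s$ and every $(u,J)$ with $t$.
For all $u$, $i$ and $j<J$, there are $W$ \emph{main arcs} of type $(u,i)$ from $(u,j)$ to $(u^i,j+1)$.
Every inner vertex also has $d$ \emph{side arcs} from $s$ and $d$ side arcs to $t$.
There are at most $3WJ^32^d\le n$ arcs.
The network is acyclic, and every path has at most $J$ arcs.

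Let $S(k)$ consist of all main arcs and, at every inner vertex $(u,j)$, the first $k_u^+$ side arcs from $s$ and the first $k_u^-$ side arcs to $t$.
Write $\gamma=\gamma(S(k))$ and
\[
Z=Wd2^d+(J-1)\sum_ua_u^-.
\]
Since $\Ex a_u^-\le(\Ex a_u^2)^{1/2}\le J$, we have $\Ex Z\le2Wd2^d$.

We first show that
\begin{equation}\label{eq:value2}
\Ex\gamma\le\Ex Z-\frac{d2^d}{50}.
\end{equation}
Define
\[
\varphi_{(u,j)}=\frac jJ-\frac12\cdot\frac jJ\Big(1-\frac jJ\Big)\sin\frac{a_u}J.
\]
Then $\varphi_s=0$, $\varphi_t=1$ and $0\le\varphi\le1$.
Since $|a_{u^i}-a_u|\le2$, the increase of $\varphi$ along a main arc is at least $\frac1J-\frac12\big(\frac1J+\frac14\cdot\frac2J\big)>0$.
The main arcs, each carrying one unit, form a flow of value $Wd2^d$.
By \eqref{eq:flow}, they contribute exactly $Wd2^d$ to the right side of \eqref{eq:dual}.
Given $\theta$, the expected contribution of the side arcs is
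\[
\sum_u\sum_{j=1}^{J-1}\big(a_u^-+a_u\varphi_{(u,j)}\big)=(J-1)\sum_ua_u^--\frac{d-1}{12}\sum_u\frac{a_u}J\sin\frac{a_u}J,
\]
where we used $\sum_ua_u=0$.
By \eqref{eq:moments} and the inequality $\alpha\sin\alpha\geq\alpha^2-\alpha^4/6$, each term of the last sum has expectation at least $\frac13-\frac2{27}>\frac14$.
As $(d-1)/48\geq d/50$, this proves \eqref{eq:value2}.

Now take a $\beta$-stable scheme of loss $L$.
Let $X_{u,i}$ be the total payoff in $S(k)$ of the main arcs of type $(u,i)$, and let $Y_i(k)=\sum_uu_iX_{u,i}$.
By Lemma \ref{lem:basic}, we may apply Lemma \ref{lem:blind} with $\Lambda=J(2L+1)$.

Let $\pi$ be given by Lemma \ref{lem:basic} for $S(k)$, and put $\Pi_u=\sum_{j=1}^{J-1}\pi_{(u,j)}$.
Summing over the layers gives $X_{u,i}\geq W(\beta+\Pi_{u^i}-\Pi_u)$.
Multiply this by $1+\theta_iu_i/(2W)>0$ and sum over $u$ and $i$ to get
\[
\sum_{u,i}X_{u,i}+\frac1{2W}\sum_i\theta_iY_i(k)\geq\beta Wd2^d-\sum_ua_u\Pi_u.
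\]
By \eqref{eq:terminal}, the side arcs receive at least $\sum_u\big(a_u\Pi_u+\beta(J-1)(a_u^--1)\big)$.
Efficiency therefore gives
\[
\gamma+\frac1{2W}\sum_i\theta_iY_i(k)\geq\beta Z-J2^d.
\]
Take expectations, and apply \eqref{eq:value2} and Lemma \ref{lem:blind} with $\chi(\tau)=\tau$.
We obtain
\[
\frac{J(2L+1)}{2W}\geq\frac d{50}-2\eps Wd-J\geq\frac{J^2}{100}-J.
\]
Since $J\geq400$, this yields $L\geq WJ/200=\Omega(\eps^{-1}\sqrt{\log n})$.
\end{proof}

\subsection{Upper and lower bounds on the loss}
We can now prove the main theorem.
It remains to rescale the vectors of Section \ref{sec:construct} so that they are efficient, which we do as in \cite[Lemma 2.2]{KY24}.
For non-negative vectors $\by,\by'$ and numbers $\mu,\mu'\in[0,1]$, the triangle inequality gives
\begin{equation}\label{eq:scale}
\begin{split}
\norm{\mu\by-\mu'\by'}&\le\norm{\by-\by'}+\big|\mu\norm{\by'}-\mu'\norm{\by'}\big|\\
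&\le2\norm{\by-\by'}+\big|\,\norm{\mu\by}-\norm{\mu'\by'}\,\big|.
\end{split}
\end{equation}

\begin{theorem}\label{thm:main}
Let $0<\eps<1$.
Every flow game on a network with $m$ vertices has a $(1-\eps)$-stable scheme such that
\[
\norm{\bx_S-\bx_T}=O\big(\eps^{-1}\log(m/\eps)\big)\,\norm{c^S-c^T}\qquad\text{for all }S,T\subseteq N.
\]
In particular, the loss when a player joins is $O(\eps^{-1}\log(m/\eps))$ times the total capacity of that player's arcs.
If every path has at most $D$ arcs, where $1\le D<m$, the factor improves to $O\big(\eps^{-1}\sqrt{R\log(DR/\eps)}\big)$, with $R=\ln(20m/\eps)$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:approx}, for every $S$ there is $\mu_S\in[1/(1+\eps),1]$ with $\mu_S\norm{\by(c^S)}=\gamma(S)$.
Let $x_{S,i}$ be the sum of $\mu_Sy_e(c^S)$ over the arcs $e$ owned by $i$.
The vector $\by(c^S)$ vanishes on the arcs not owned by $S$, so the scheme is efficient.
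By Lemma \ref{lem:approx} again, each $T\subseteq S$ receives at least $\gamma(T)/(1+\eps)\geq(1-\eps)\gamma(T)$.

For arbitrary $S$ and $T$, Lemma \ref{lem:lip} and \eqref{eq:scale} give
\[
\norm{\bx_S-\bx_T}\le\big(840\,\eps^{-1}\sqrt{RK}+1\big)\norm{c^S-c^T}.
\]
By \eqref{eq:par}, $K=O(\log(DR/\eps))$.
We may always take $D=m-1$ and use $K\le2R$.
\end{proof}

For simple games, the construction and the lower bounds combine as follows.

\begin{theorem}\label{thm:simple}
There are absolute constants $C_1,C_2>0$ such that, for every $0<\beta<1$ and every $n$ sufficiently large in terms of $\beta$,
\[
C_1\,\beta^{5/2}\,\frac{\sqrt{\log n}}{1-\beta}\;\le\;L(n,\beta)\;\le\;C_2\,\frac{\log n}{1-\beta}.
\]
The upper bound holds for all $n\geq2$.
\end{theorem}
\begin{proof}
Let $\eps=1-\beta$.
After deleting isolated inner vertices, we have $m\le2n+2$.
If $\eps\geq1/n$, the upper bound follows from Theorem \ref{thm:main}.
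Otherwise every efficient scheme has loss at most $n<1/\eps$.
The lower bound is Lemma \ref{lem:lower2} for $\eps\le1/200$ and Lemma \ref{lem:lower1} for $\eps>1/200$.
\end{proof}

The networks of Lemma \ref{lem:lower2} have short paths.
The last part of Theorem \ref{thm:main} therefore gives nearly matching bounds for such networks.

\begin{corollary}\label{cor:shallow}
Let $n$ be sufficiently large and $1/\log n\le\eps\le1/200$.
Among simple flow games with at most $n$ players whose paths have at most $\log n$ arcs, the optimal worst-case loss of a $(1-\eps)$-stable scheme is $\Omega(\eps^{-1}\sqrt{\log n})$ and $O(\eps^{-1}\sqrt{\log n\log\log n})$.
\end{corollary}

\section{Discussion}\label{sec:disc}
A PMAS is efficient, coalitionally rational and monotonic, and Lemma \ref{lem:exact} shows how seldom a simple flow game allows all three.
The ways of relaxing them behave very differently.
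By Example \ref{ex:glove}, exact monotonicity may leave only an $O(1/n)$ fraction of the value to distribute, and exact rationality may force a loss of order $n$.
Conceding a fixed small fraction of rationality reduces the worst-case loss to between $\sqrt{\log n}$ and $\log n$, up to constant factors.
Theorem \ref{thm:main} also covers undirected networks, since an edge can be replaced by two opposite arcs with the same owner.

Both bounds have consequences outside population monotonicity.
Lemma \ref{lem:lip} holds for arbitrary capacity vectors.
It thus gives flow games a $(1-\eps)$-approximate core rule with Lipschitz constant $O(\eps^{-1}\log(m/\eps))$ in the sense of \cite{KY24}.
In the other direction, consider a randomized algorithm that returns the arc set of an $s$--$t$ cut in a unit-capacity network, with expected size at most $1/\beta$ times the minimum.
Its inclusion probabilities, rescaled to be efficient, form a $\beta$-stable scheme.
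By \eqref{eq:scale}, on some network with at most $n$ arcs, deleting one arc changes at least $(L(n,\beta)-1)/2$ output arcs in expectation, under any coupling.
So every fixed approximation ratio forces sensitivity $\Omega(\sqrt{\log n})$.

We have not determined whether $\sqrt{\log n}$ or $\log n$ is the true order in Theorem \ref{thm:simple}.
Corollary \ref{cor:shallow} indicates that a substantially better lower bound would need long paths.
Our scheme pays an average of cuts, and we do not know whether a single random cut can achieve polylogarithmic sensitivity.
It would also be interesting to extend the upper bound to flow games with arc costs.

\end{document}
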